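# Sequential Exact Unimodal Least Squares in Polylogarithmic Time per Sample When Labels Are Noisy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to maintain the exact unimodal least squares fit while samples are inserted and deleted at arbitrary scores. Logarithmic updates are known for linear losses, whereas for the squared loss the best known exact method refits in linear time. We give a deterministic algorithm that is always exact. Its expected amortized update time is polylogarithmic under Gaussian or Bernoulli label noise, for any fixed scores and arrival order, and with no shape assumption on the regression function. For adversarial binary labels, we obtain truly sublinear update time. We also show that the noiseless problem contains (min,+)-convolution, and that its multimodal version needs almost linear time per sample under the Orthogonal Vectors hypothesis.

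## I. Introduction

A learning model typically outputs a score, which must be converted into an estimate of the target before it can support a decision. Classifier calibration is the standard example. The conversion may be parametric, as in Platt's sigmoid [1], or nonparametric, as in binning and isotonic regression [2], [3].

When the target first rises and then falls with the score, as in dose response or the detection of an active region, the natural constraint is unimodality. The unimodal least squares estimator has nearly the same risk guarantees as the isotonic one [4]. Stout [5] computes it in linear time from sorted data.

In sequential applications the fit must be revised after every sample. For isotonic fits, Gokcesu and Gokcesu [6] treat the quantized squared loss, and dynamic convex hulls [7] handle the exact problem. For unimodal fits, Gokcesu and Gokcesu [8] achieve logarithmic update time under linear losses, where the optimum is a rectangular function. The squared loss is a mixture of linear losses, but the optimal rectangles of its components need not share a peak (see [9]). One new sample can change the loss of every candidate peak by a different amount. We know of no earlier exact method that is faster than refitting.

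In this work, we prove the following for streams of $N$ operations.

- **Noisy labels (Theorem 2, the main result).** The exact fit can be maintained in $O(\log^8N)$ expected amortized time at any fixed signal-to-noise ratio.
- **Adversarial binary labels (Theorem 3).** It can be maintained in $O(N^{1-\varepsilon})$ worst-case time, for an absolute constant $\varepsilon>0$.
- **General data (Theorems 4 and 5).** A worst-case analogue of [8] for the weighted squared loss would compute (min,+)-convolutions in near-linear time. With several modes, the update exponent tends to 1 under the Orthogonal Vectors hypothesis.

The main result rests on two facts. A distant sample changes the losses of neighboring peaks almost equally, and noise leaves very few peaks close to the optimum. Our use of the first fact borrows from kinetic data structures [10] and multipole methods [11]. The second is in the spirit of smoothed analysis [12] and isolation lemmas [13], [14]. Those lemmas give inverse-polynomial gaps, whereas we must count the competitors within an inverse-polylogarithmic gap.

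## II. Preliminaries

### A. Problem Definition

The current samples have distinct scores. In score order, their labels are $y_1,\dots,y_n$. A fit $q$ is *unimodal with peak $k$* if $q_1\le\dots\le q_k\ge\dots\ge q_n$. Let
$$\mathrm{OPT}=\min_{q\text{ unimodal}}\sum_i w_i(y_i-q_i)^2 .$$
All weights $w_i$ equal 1, except in Section VI.

**Definition 1.** A *stream* is a sequence of $N\ge3$ insertions and deletions, starting from the empty set. After each operation, a sequential algorithm must report OPT and the peak of an optimal fit. It must also hold that fit in a form that returns any $q_i$ in $O(\log N)$ time.

Arithmetic operations and comparisons have unit cost. We assume that $N$ is known, since otherwise it can be guessed by doubling.

### B. Optimality of Peak Selection for the Squared Loss

Let $P(k)$ be the least loss of a nondecreasing fit to $y_1,\dots,y_k$, attained by $\theta^k$. Let $S(k)$ be the least loss of a nonincreasing fit to $y_k,\dots,y_n$. Set $P(0)=S(n+1)=0$. A nondecreasing sequence followed by a nonincreasing one is unimodal, so OPT is the minimum of $P(k)+S(k+1)$ over all *splits* $0\le k\le n$.

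Write $\mathrm{Av}(a,b)$ for the average of $y_a,\dots,y_b$. We use the following standard facts [3], and their mirror images for $S$. First, also with weights,
$$\theta^k_i=\max_{a\le i}\ \min_{i\le b\le k}\mathrm{Av}(a,b).\tag{1}$$
These values are the slopes of the lower convex hull of the cumulative sums. Second, $\theta^k$ is a projection onto a convex cone, so
$$P(k)=\sum_{i\le k}\big(y_i^2-(\theta_i^k)^2\big),\qquad \frac{\partial P(k)}{\partial y_i}=2(y_i-\theta_i^k),\tag{2}$$
and every nondecreasing $q$ has loss at least $P(k)+\|q-\theta^k\|^2$.

**Definition 2.** Let $F(k)=P(k)+S(k)$. Given $\Delta\ge0$, the index $k$ is a *contender* if $F(k)\le\mathrm{OPT}+\Delta$.

**Lemma 1.** We have $\min_kF(k)=\mathrm{OPT}$. If $k$ is a contender, all the averages $\mathrm{Av}(a,k-1)$ and $\mathrm{Av}(k+1,b)$ are at most $y_k+\sqrt{2\Delta}$.

*Proof.* We have $F(k)\ge P(k-1)+S(k)\ge\mathrm{OPT}$. Conversely, let $q$ be optimal. Some $k$ on its top level has $y_k\ge q_k$, since otherwise that level could be lowered. Raising $q_k$ preserves unimodality, so $q_k=y_k$. Hence $F(k)\le\mathrm{OPT}$.

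For a contender $k>1$, the first inequality gives $P(k)-P(k-1)\le\Delta$. Put $\mu=\theta_{k-1}^{k-1}=\max_a\mathrm{Av}(a,k-1)$. Then
$$P(k)-P(k-1)\ge(\theta^k_{k-1}-\mu)^2+(\theta_k^k-y_k)^2\ge\tfrac12(\mu-y_k)_+^2 ,$$
because $\theta^k_{k-1}\le\theta^k_k$. The right side is symmetric. ∎

Taking $\Delta=0$ shows that, at a minimizer $k$ of $F$, both monotone fits equal $y_k$ at $k$. They join into an optimal fit with peak $k$.

### C. Evaluating a Single Peak

The next lemma adapts the hull tree of [7].

**Lemma 2.** With $O(\log^3N)$ time per operation, we can compute any $F(k)$ in $O(\log^3N)$ time. Each value of the two corresponding monotone fits is then available in $O(\log N)$ time.

*Proof.* Keep the samples at the leaves of an AVL tree. For a node $v$, let $\theta$ be the nondecreasing fit of its own leaves, and let $M_v(t)=\sum_{\theta_i<t}(1,\theta_i,\theta_i^2)$.

Let $\theta',\theta''$ be the fits of its children. By pooling adjacent violators, $\theta$ equals $\min(\theta',\tau_v)$ on the left and $\max(\theta'',\tau_v)$ on the right. Here $\tau_v$ is the smallest root of the nondecreasing function
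$$\phi(t)=\sum_i(t-\theta_i'')_+-\sum_i(\theta_i'-t)_+ .$$
Thus $M_v(t)=M_{\rm left}(t)$ for $t\le\tau_v$, while for $t>\tau_v$ it equals $M_{\rm right}(t)$ plus a constant vector. Store $\tau_v$, this vector, $M_v(\infty)$ and the sum of squared labels. Then $M_v(t)$ is evaluated by one descent, and $\phi(t)$ by one descent in each child.

To find $\tau_v$, perform these two descents with the unknown argument $\tau_v$. This is possible because $\tau_v\le t$ if and only if $\phi(t)\ge0$. We obtain $M_{\rm left}(\tau_v)$ and $M_{\rm right}(\tau_v)$. Now $\phi(\tau_v)=0$ is a linear equation whose coefficient, the left slope of $\phi$ at $\tau_v$, is positive. A node is therefore computed in $O(\log^2N)$ time.

An operation changes $O(\log N)$ nodes. A prefix consists of $O(\log N)$ subtrees, which we join by temporary nodes to obtain $P(k)$ from (2). A fitted value follows by applying the minima and maxima along a path. Suffixes are symmetric. ∎

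## III. Online Exact Algorithm

We first bound the influence of a distant sample.

**Lemma 3.** Suppose that sample $p$ is inserted or deleted. Use the ranks of the sequence that contains $p$, and let $R$ be its largest label minus its smallest. If $k<k'$ lie on the same side of $p$, both at distance at least $D$, then $F(k')-F(k)$ changes by at most $2R^2(k'-k)/D$.

*Proof.* By symmetry, let $p<k$, so that only $P$ changes. Give sample $p$ the weight $\lambda\in[0,1]$. Then $P(k)$ is a minimum of affine functions of $\lambda$. It is continuous at $\lambda=0$, where it equals the loss without $p$. For $\lambda>0$ it has the supergradient $(y_p-\theta_p^k)^2$. The insertion therefore increases $P(k)$ by $\int_0^1(y_p-\theta^k_p)^2\,d\lambda$, and likewise for $k'$.

For $a\le p$ and $k<b\le k'$, the weighted averages satisfy $|\mathrm{Av}(a,b)-\mathrm{Av}(a,k)|\le R(k'-k)/D$. By (1), the same bound holds for $|\theta_p^{k'}-\theta_p^k|$. The two integrands differ by at most $2R$ times this bound. ∎

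Fix $\Delta>0$, and let $h=O(\log N)$ bound the height of the tree. Each internal node $v$, with $n_v$ leaves, stores a number $d_v$ and a *debt* $e_v$. To *refresh* $v$, we set $e_v=0$ and $d_v=F(k')-F(k)$, where $k$ and $k'$ are the first leaves of its left and right children.

For an operation on sample $p$, a *ring of index $j$* consists of the samples on one side of $p$ at distance in $[2^j,2^{j+1})$. We update the structure of Lemma 2 and proceed as follows.

1. Add $2R^22^{-j}$ to the debt of every node whose leaves lie in one ring of index $j$.
2. Refresh every node whose subtree has changed or whose leaves do not lie in one ring.
3. Refresh every node with $n_ve_v>\Delta/(4h)$.
4. Let $\tilde F(k)$ be the sum of $d_v$ over the nodes at which the path to leaf $k$ turns right. List all $k$ with $\tilde F(k)\le\min\tilde F+\Delta/2$. Evaluate $F$ at each of them and return the best.

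**Theorem 1.** The algorithm is exact on every stream. Let $R_t$ be the label range at operation $t$, and let $K_t$ be the number of contenders after it. The total time is
$$O\Big(\sum_{t=1}^N\big[(1+R_t^2/\Delta)\log^6N+K_t\log^3N\big]\Big).$$

*Proof.* By Lemma 3, $d_v$ is within $n_ve_v$ of the value that a refresh would give. After step 3, we thus have $|\tilde F(k)-F(k)+F(1)|\le\Delta/4$ for every $k$. So the list contains every minimizer of $F$, and it contains only contenders.

Store the slacks $\Delta/(4hn_v)-e_v$ with lazy subtree additions and subtree minima. Each of the $O(h)$ rings is covered by $O(h)$ subtrees, so step 1 takes $O(h^2)$ time. A node with negative slack is found in $O(h)$ time. Also store $m_v=\min(m_{\rm left},d_v+m_{\rm right})$, with $m_v=0$ at leaves. A search pruned by these values lists each leaf of step 4 in $O(h)$ time.

A refresh costs $O(\log^3N)$, including the updates to these minima. Step 2 refreshes $O(h^2)$ nodes, since each one either changed or lies above a ring boundary.

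For step 3, consider the potential $\sum_vn_ve_v$. A ring of index $j$ has at most $2^j$ leaves, each with at most $h$ ancestors. Hence step 1 raises the potential by $O(h^2R_t^2)$. Each refresh in step 3 lowers it by more than $\Delta/(4h)$. There are therefore $O(h^3\sum_tR_t^2/\Delta)$ such refreshes. ∎

## IV. Polylogarithmic Time for Noisy Labels

It remains to count the contenders. We show that a small change near any contender makes it the winner. Such a change has a small cost in probability, and each data set has few winners.

### A. Gaussian Labels

**Lemma 4.** Let $k$ be a contender for $\Delta>0$. If $y_k$ is increased by $3\sqrt{2\Delta}$, then $k$ becomes the unique minimizer of $F$.

*Proof.* Put $\delta=\sqrt{2\Delta}$, and replace $y_k$ by $y_k+s$ as $s$ runs from 0 to $3\delta$. By (1), both monotone fits defining $F(k)$ are at least $y_k+s$ at position $k$. By (2), $F(k)$ does not increase.

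Let $j>k$. Then $S(j)$ is unaffected. By (1) and Lemma 1,
$$\theta_k^j\le\max_{a\le k}\mathrm{Av}(a,k+1)\le y_k+\delta+\tfrac12(s-\delta)_+ ,$$
because sample $k$ makes up at most half of each interval. Hence $F(j)$ increases by at least
$$\int_0^{3\delta}\big[2(s-\delta)-(s-\delta)_+\big]\,ds=\delta^2=2\Delta .$$
It started at no less than $F(k)-\Delta$. The case $j<k$ is symmetric. ∎

**Lemma 5.** Let $y_i=f_i+\sigma z_i$, where $f\in\mathbb R^n$ is arbitrary, the $z_i$ are independent standard Gaussians, and $n\le N$. For $\Delta=\sigma^2/(18\ln N)$, the expected number of contenders is less than 5.

*Proof.* Let $L=\ln N$. The shift in Lemma 4 is $\sigma/\sqrt L$. Let $O_k$ be the event that $k$ is the unique minimizer of $F$. Lemma 4 and a Gaussian change of variables give
$$\Pr[k\text{ is a contender}]\le\mathbb E\big[\mathbf 1_{O_k}\,e^{z_k/\sqrt L}\big].$$
The events $O_k$ are disjoint, so the sum over $k$ is at most
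$$\mathbb E\max_ke^{z_k/\sqrt L}\le\Big(\sum_k\mathbb E\,e^{\sqrt Lz_k}\Big)^{1/L}\le e^{3/2}<5.\qquad∎$$

### B. Binary Labels

A label equal to 1 cannot be raised, so we widen the peak instead. This may also help a competing peak, and the side must be chosen with care. We compare peaks through the rectangle problems of [8].

Let $y\in\{0,1\}^n$. A *run* is a maximal interval of equal labels. For a level $t\in(0,1)$, define
$$X_t(I)=\sum_{i\in I}(y_i-t),\qquad G_t(j)=\max_{\text{intervals }I\ni j}X_t(I).$$

Optimal intervals can be nested. Indeed, let $I$ be optimal for $j$ at level $t_0$, and let $I'$ be optimal for $j$ at level $t\le t_0$. Then
$$X_t(I\setminus I')\ge X_{t_0}(I)-X_{t_0}(I\cap I')\ge0,$$
so $I\cup I'$ is optimal at level $t$.

If $y_j=1$, then $F(j)$ is the least loss of a $[0,1]$-valued unimodal fit with $q_j=1$. The loss of such a fit is $\sum_iy_i^2-2\int_0^1X_t(\{i:q_i>t\})\,dt$. By nestedness, all levels can be optimized simultaneously, so
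$$F(j)=\sum_iy_i^2-2\int_0^1G_t(j)\,dt\qquad\text{if }y_j=1.\tag{3}$$

**Lemma 6.** Suppose that $n>\ell$ and no run is longer than $\ell$. Let $\kappa=1/(2\ell+2)$ and $\Delta=\kappa^2/2$. Every contender $k$ has $y_k=1$. Moreover, a zero adjacent to its run can be changed to 1 so that all minimizers of $F$ then lie in the enlarged run of $k$.

*Proof.* If $y_k=0$, there is a 1 within distance $\ell$. One of the averages in Lemma 1 is then at least $1/\ell>\kappa$, a contradiction. So $y_k=1$. Let $\ell_0$ be the length of its run.

For each zero adjacent to this run, take the largest average of an interval that begins at this zero and extends away from the run. Choose the zero $x$ for which this value is largest, and call the value $\beta$. Then:

- for $t<\beta$, an optimal interval for $k$ contains $x$;
- for $t\ge\beta$, we have $G_t(k)=\ell_0(1-t)$.

Change $y_x$ to 1, and mark the new quantities with primes. By Lemma 1 with $\Delta=0$, every minimizer of $F'$ has label 1. Fix $j$ with label 1 outside the enlarged run, and put
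$$D_t=G_t(k)-G_t(j),\qquad D'_t=G'_t(k)-G'_t(j).$$
By (3), $2\int D_t\,dt\ge-\Delta$. We must show that $\int D'_t\,dt>0$.

In both sequences, the runs of ones have length at most $2\ell+1$. So an interval with a zero at one end has average at most $1-\kappa$. For $t>1-\kappa$, the optimal intervals are therefore the runs themselves, and
$$D'_t\ge D_t+(1-t)\qquad\text{for }t>1-\kappa.\tag{4}$$

Call a level *bad* if $D'_t<D_t$. If no level is bad, (4) gives $2\int D_t'\,dt\ge\kappa^2-\Delta>0$.

Now let $t_0$ be a bad level. We have $t_0\le1-\kappa$ by (4). Also $t_0\ge\beta$, because at lower levels $G_t(k)$ increases by the largest possible amount, 1.

At a bad level $G_t(j)$ increases, so a new optimal interval for $j$ contains $x$. Any interval containing $x$ can be extended to contain $k$ by adding only ones. Hence every bad level satisfies $D_t>D_t'\ge0$.

For $t\le t_0$, nestedness gives a new optimal interval for $j$ that contains $x$, so $D'_t\ge0$. For $t\ge t_0$, the function
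$$\frac{D_t}{1-t}=\ell_0-\max_{I\ni j}\Big(|I|-\frac{\#\{i\in I:y_i=0\}}{1-t}\Big)$$
is nondecreasing in $t$, so $D_t>0$. Thus $D'_t\ge0$ at these levels too, whether or not they are bad. Together with (4), this gives $2\int D'_t\,dt\ge\kappa^2>0$. ∎

**Lemma 7.** Let the labels be independent and binary, with $\Pr[y_i=1]\in[\rho,1-\rho]$ and $n\le N$. Let $\ell=\lceil2\rho^{-1}\ln N\rceil$, and take $\Delta$ from Lemma 6. The expected number of contenders is $O(\ell^2/\rho)$.

*Proof.* We may assume that $n>\ell$. A run longer than $\ell$ occurs with probability at most $2Ne^{-\rho\ell}\le2/N$, and this event contributes at most 2.

Otherwise, Lemma 6 maps each pair of a sequence $y$ and a contender $k$ to a sequence $y'$ with $\Pr[y]\le\Pr[y']/\rho$. The minimizers of $F$ for $y'$ identify the enlarged run, which contains both $k$ and $x$. So each $y'$ has at most $(2\ell+1)^2$ preimages. Summing over $y'$ proves the claim. ∎

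### C. Main Result

**Theorem 2.** Fix in advance any sequence of $N$ insertions and deletions, with arbitrary distinct scores. Draw the labels independently. With $\Delta$ from Lemma 5 or Lemma 7, the algorithm of Section III maintains the exact unimodal least squares fit in the following expected amortized time per operation:

- $O\big((1+V^2/\sigma^2)\log^8N\big)$, if the labels are Gaussian with variance $\sigma^2$ and arbitrary means in an interval of length $V$;
- $O(\rho^{-3}\log^8N)$, if the labels are binary with arbitrary means in $[\rho,1-\rho]$.

*Proof.* The set of samples present at each time is fixed in advance, so Lemmas 5 and 7 bound $\mathbb EK_t$. In the Gaussian case, $\mathbb ER_t^2=O(V^2+\sigma^2\log N)$. In the binary case, $R_t\le1$ and $1/\Delta=O(\rho^{-2}\log^2N)$. Substitute these bounds into Theorem 1. ∎

The means need not be unimodal or smooth. A wrong noise model or a poor choice of $\Delta$ affects only the running time.

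## V. Sublinear Time for Adversarial Binary Labels

Without noise there may be linearly many contenders, so we use geometry instead. Let $z_i=(i,\,y_1+\dots+y_i)$. The *gain* of the segment $z_az_b$ is $(y_{a+1}+\dots+y_b)^2/(b-a)$, and the gain of a chain is the sum over its edges.

Let $A(k)$ be the gain of the lower hull of $z_0,\dots,z_k$, and let $B(k)$ be that of the upper hull of $z_k,\dots,z_n$. By (2), the best split maximizes $A(k)+B(k)$.

We use two published results.

- A convex lattice chain in a square of side $O(g)$ has $O(g^{2/3})$ vertices [15].
- In fixed dimension, $M$ rational polynomials of bounded degree can be preprocessed in polynomial time into polynomially many cells, on each of which their signs are constant and known. The cell containing a query point is found in $O(\log M)$ operations [16].

**Lemma 8.** A block $z_l,\dots,z_r$ with $r-l=O(g)$ can be preprocessed in $g^{O(1)}$ time for the following query. We are given $z_p$ with $p\le l$ and $z_{p'}$ with $p'\ge r$, both relative to $z_l$, and a range of indices inside $(l,r)$. In $O(\log g)$ time, we find the $k$ in the range that maximizes the total gain of

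- the lower hull of $z_p,z_{l+1},\dots,z_k$, and
- the upper hull of $z_k,\dots,z_{r-1},z_{p'}$,

together with that gain.

*Proof.* Regard $(z_p,z_{p'})$ as a point of $\mathbb R^4$. For each $k$, the hull neighbors $z_b$ of $z_p$ and $z_{b'}$ of $z_{p'}$ are determined by $O(g^2)$ linear orientation tests. Given $(k,b,b')$, the total gain is a constant plus two quotients, each of a quadratic by a positive linear function.

Comparing two such triples amounts to the sign of a polynomial of degree at most 5, with coefficients of $g^{O(1)}$ bits. Apply [16] to these $O(g^6)$ polynomials and the orientation tests. For each cell, store the best triple for every range. ∎

**Theorem 3.** There is an absolute constant $\varepsilon>0$ such that, for arbitrary binary labels, the exact fit can be maintained deterministically in $O(N^{1-\varepsilon})$ worst-case time per operation.

*Proof.* Keep the samples in blocks of between $g$ and $4g$ samples, or in one smaller block. Each block stores the structure of Lemma 8, the lower hulls of its prefixes and the upper hulls of its suffixes. An operation rebuilds $O(1)$ blocks in $g^{O(1)}$ time.

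Then sweep over the blocks from left to right. On reaching the block $z_l,\dots,z_r$, we hold the lower hull of $z_0,\dots,z_l$ on a stack, with cumulative gains. For $l<k\le r$, let $z_{p(k)}$ be the last stack vertex that survives on the lower hull of $z_0,\dots,z_k$.

A stack vertex disappears at the first $k$ for which $z_k$ lies on or below the line through its incoming edge. Binary search in the stored prefix hulls finds this $k$ in $O(\log^2g)$ time. So we find all changes of $p(k)$ while popping the stack. We finish the block by merging its own hull into the stack.

By [15], there are $O(N/g^{1/3})$ pushes in the whole sweep, and hence at most that many pops. A symmetric sweep finds the corresponding vertices $z_{p'(k)}$ for the upper hulls. The two sweeps give $A+B$ at the block boundaries. They also divide the other splits into $O(N/g^{1/3})$ ranges on which $p$ and $p'$ are constant.

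On each range, $A(k)+B(k)$ equals $A(p)+B(p')$ plus the quantity in Lemma 8. The total time is $g^{O(1)}+O(Ng^{-1/3}\log^2N)$. Take $g$ to be a sufficiently small power of $N$. Lemma 2 provides the fit for the best split. ∎

## VI. Hardness for General Data

The reductions in this section use rational numbers of $O(\log N)$ bits. They need the reported loss only to inverse-polynomial accuracy.

### A. Unimodal Fits

Given $a_0,\dots,a_{n-1},b_0,\dots,b_{n-1}\in\{0,\dots,U\}$, where $n\le U=n^{O(1)}$, the *(min,+)-convolution* problem asks for $\min_k(a_{s-k}+b_k)$ for every $s$ [17]. Its first truly subquadratic algorithm is very recent [18], and to our knowledge nothing close to linear time is known.

**Theorem 4.** Suppose that the optimal weighted loss, or an optimal peak, can be reported after each of $N$ insertions in total time $T(N)$. Then (min,+)-convolution can be solved in time $T(O(n))+O(n)$. This holds even if all samples but two have weight 1.

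*Proof.* Let $n$ be large. Set $a_i=3U$ for all other integers $i$, and define
$$p_i=a_{i+1}-2a_i+a_{i-1},\qquad \eta=U^{-4},\qquad W=U^9,\qquad H=W^2 .$$
The following expression is a cubic polynomial in $s$ and $k$:
$$\Pi(s,k)=\sum_{i=1}^{2n-s+k}i^2+(8s+2k)(s-k)^2+(s-2k+3n-3)(s+k)^2 .$$
Its coefficient of $sk^2$ is $-1+4-3=0$. Hence
$$\Pi(s,k)=\Pi(s,0)+\Pi(0,k)-\Pi(0,0)-2k\lambda(s)\tag{5}$$
for a quadratic polynomial $\lambda$ with $\lambda(0)=0$ and $|\lambda(s)|=O(n^2)$ on $[0,2n]$. Define $\xi_k$ by
$$-2H\xi_k=2Wk^2-\Pi(0,k)+2\eta b_k.\tag{6}$$
Then $|\xi_k|=O(n^2/W)$.

*Construction.* In round $s=0,\dots,2n-2$, the data consist of the following parts, from left to right. Only the anchors have weight other than 1.

1. A *ramp*, with the increasing labels $i+\eta p_i$ for $-n\le i\le2n$.
2. $8s$ *controls*, with labels in $[W/9,W]$ that sum to $Ws+\lambda(s)$.
3. An *anchor*, with label 0 and weight $W$.
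4. *Spikes* with labels $H+\xi_0,\dots,H+\xi_{n-1}$, with a *separator* of label $-H-W$ between consecutive spikes.
5. A second anchor, with label 0 and weight $W$.
6. $s+n-1$ controls with label $W$.

Each new round inserts eight left controls with label $(W+\lambda(s)-\lambda(s-1))/8$, and one right control. There are $O(n)$ insertions in all.

*The best split lies between the anchors.* Fitting one spike exactly and everything else by 0 improves on the zero fit by $(1+o(1))H^2$.

Any split not between the anchors places all spikes and an adjacent anchor in one monotone part. One spike then violates the order with that anchor, and every other spike violates it with its own separator. The best fit to a violating pair is constant. So the first pair improves on the zero fit by at most $(1+o(1))H^2/2$. Every other pair, and every remaining sample, improves on it by $O(W^2)$. Since $nW^2=o(H^2)$, such a split is not optimal.

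*The loss at spike $k$.* Each split between the anchors is adjacent to exactly one spike $k$. Consider the nondecreasing fit of the samples before this spike, with the anchor held at $t\in[-4n,4n]$.

The optimum truncates the ramp at $t$ and gives the controls the value $t$. It also gives the value $t$ to the $k$ spike–separator pairs, since they violate the order and have means below $t$. After subtracting the squared labels of all non-ramp samples, the loss is $Wt^2-2W(s-k)t+\psi(t)$, where
$$\psi(t)=\sum_i(i+\eta p_i-t)_+^2+(8s+2k)t^2-2\lambda(s)t-2t\sum_{i<k}\xi_i .$$

Partial minimization preserves convexity, so the true loss extends $\psi$ to a convex function on $\mathbb R$. At $t_0=s-k$ we have $|\psi'(t_0)|=O(n^2)$. Bounding $\psi$ below by its tangent shows that the minimum over $t$ is
$$-W(s-k)^2+\psi(s-k)+O(n^4/W).$$

For integer $t\in[-n,2n]$, summation by parts gives $\sum_ip_i(i-t)_+=a_t-3U$. The ramp term at such a $t$ is therefore
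$$\sum_{i=1}^{2n-t}i^2+2\eta(a_t-3U)+O(n\eta^2U^2).$$

The same argument applies to the samples after the spike, where the anchor value is close to $s+k$. Their contribution is
$$-W(s+k)^2+(s-2k+3n-3)(s+k)^2+O(n^4/W).$$
The spike lies above both fits, so it is fitted exactly and contributes $-(H+\xi_k)^2$.

Adding the three contributions and using (5) and (6), the loss at spike $k$ is
$$Z(s)+2\eta\,(a_{s-k}+b_k)+O(\eta/U).$$
Here $Z(s)$ is independent of $k$ and can be updated in constant time per round. Since $a_{s-k}+b_k$ is an integer, either the optimal loss or the optimal peak determines $\min_k(a_{s-k}+b_k)$. ∎

**Corollary 1.** Suppose that unweighted streams can be processed in $N^{o(1)}$ amortized time per operation. Then $U^9$ instances of (min,+)-convolution can be solved in $n^{1+o(1)}$ time per instance.

*Proof.* Replace each anchor by $W$ adjacent samples of weight 1. Within a monotone part, the optimum gives them equal values. The argument excluding the other splits needs only one of these samples. Insert them once, and then use $O(n)$ insertions and deletions for each instance. ∎

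Changing every label by at most $U^{-40}$ changes the loss of each split by $O(WHU^{-40})=o(\eta)$. The reduction thus tolerates Gaussian noise with $V/\sigma=n^{O(1)}$. Replacing $V^2/\sigma^2$ by $(V/\sigma)^{o(1)}$ in Theorem 2 would therefore give the same conclusion, on a machine that can draw Gaussian variables.

### B. Multimodal Fits

A fit is *$m$-modal* if there are *turning points* $i_1\le\dots\le i_{2m-1}$ that cut it into stretches which are alternately nondecreasing and nonincreasing. Consecutive stretches share their turning point.

The *Orthogonal Vectors* (OV) problem asks whether two sets of $n$ vectors in $\{0,1\}^{C\log_2n}$ contain an orthogonal pair, one from each set. The OV hypothesis states that no single $\varepsilon>0$ allows $O(n^{2-\varepsilon})$ time for every constant $C$. It was originally derived from the Strong Exponential Time Hypothesis [19], which has since been refuted (see [20]). To our knowledge, the OV hypothesis itself remains open.

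**Theorem 5.** Assume the OV hypothesis. For every $\varepsilon\in(0,1)$ there is a constant $m$ such that the optimal weighted $m$-modal loss cannot be reported after each of $N$ insertions in total time $O(N^{2-\varepsilon})$.

*Proof.* Suppose that this time is achievable for every $m$. Following the splitting idea of [21], divide the coordinates into a constant number $r=2m-1\ge3$ of groups. Each has at most $(\varepsilon/4)\log_2n$ coordinates, and group 1 is empty.

Identify each bit pattern $\pi$ with an integer. Let $C_j$ contain $\pi n+i$ whenever vector $i\in\{1,\dots,n\}$ of the first set is orthogonal to $\pi$ on group $j$. For a query vector with patterns $\pi_1=0,\pi_2,\dots,\pi_r$, put $s_j=(\pi_j-\pi_{j+1})n$. It has an orthogonal partner if and only if the integer
$$Q=\min_{c_j\in C_j}\sum_{j=1}^{r-1}(c_j-c_{j+1}-s_j)^2$$
is zero.

*Construction.* Let $U=n^2$, $H=U^5$, $J=H^5$ and $\chi_j=(-1)^{j-1}$. Let $g_j(c)=3c^2$ for $j\in\{1,r\}$, and $g_j(c)=4c^2$ otherwise.

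For a nonzero integer $z$, a *$z$-sample* has label $-\mathrm{sign}(z)H$ and weight $|z|/H$. Its loss is $|z|H+2zq+|z|q^2/H$, which is nearly linear.

Place anchors $0,\dots,r$, each with label 0 and weight 1. Between anchors $j-1$ and $j$, place *comb* $j$. It has one spike for each $c\in C_j$, in increasing order, with label $\chi_jJ$ and weight $(H^2-g_j(c))/J^2$. Between the spikes of consecutive elements $c<c'$, place a $\chi_j(c'-c)$-sample.

Each query adds at most one $z$-sample next to each anchor, with $|z|=O(U)$. It goes on the right of anchor $j$ if $(-1)^jz>0$, and on the left otherwise. Over all $z$-samples, $\sum|z|=O(U^2)$.

*Structure of an optimal fit.* The zero fit has loss at most $H^3$. So an optimal fit has $|q|\le2H^2$ at every sample other than a spike. Call a spike in comb $j$ *captured* if $\chi_jq>2H^2$. It is then a strict local extremum, and hence a turning point $i_l$ with $l\equiv j \pmod 2$.

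An uncaptured spike costs at least $H^2-g_j(c)-4/H$. Compare with a fit that is exact at one spike per comb and zero elsewhere. Its other samples cost only $O(U^2H)=o(H^2)$. An optimal fit must therefore capture $r$ spikes. These are all the turning points and their signs alternate, so there is exactly one, $c_j$, in each comb.

Let $t_j$ be the fitted value at anchor $j$. By the placement rules, every $z$-sample in the same monotone stretch satisfies $zq\ge zt_j$. Write $d_j=\chi_jc_j$, with $d_0=d_{r+1}=0$. The values $z$ in this stretch sum to $\lambda_j+d_{j+1}-d_j$, where $\lambda_j$ does not depend on the captured spikes. The query can set $\lambda_j$ to any integer of size $O(U)$.

Up to a known constant and $o(1)$, the optimal loss is thus at least the minimum of
$$\sum_{j=1}^rg_j(c_j)+\sum_{j=0}^r\big[t_j^2+2t_j(\lambda_j+d_{j+1}-d_j)\big].$$
The minimizing $t_j$ are $O(U)$. So this bound is attained within $o(1)$ by fitting the chosen spikes exactly and using $t_j$ on the rest of each stretch.

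*Answering a query.* Set $s_0=s_r=0$, $\lambda_0=0$ and $\lambda_j=\lambda_{j-1}-\chi_j(s_j-s_{j-1})$. Minimizing over the $t_j$ gives
$$\sum_jg_j(c_j)-\sum_j(\lambda_j+d_{j+1}-d_j)^2=\sum_{j=1}^{r-1}(c_j-c_{j+1}-s_j)^2-\sum_j(\lambda_j^2+s_j^2).$$
Hence the reported loss determines $Q$. There are $O(n^{1+\varepsilon/4})$ insertions in all, so OV is solved in $O(n^{2-\varepsilon/2})$ time for every $C$. ∎

## VII. Conclusion

Exact sequential unimodal fitting remains efficient when linear losses are replaced by the squared loss, provided that the labels are noisy. Adversarial binary labels still admit truly sublinear updates, while general data encode (min,+)-convolution.

We did not optimize the logarithmic factors or the exponent in Theorem 3. Theorem 2 does not cover streams chosen in response to past labels. Whether truly sublinear worst-case updates are possible for arbitrary real labels remains open.
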